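# Limits of Conic Optimization for Robust Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data release under Robust Local Differential Privacy with a $\chi^2$ uncertainty set and mean squared distortion. Goseling and Lopuhaä-Zwakenberg gave exact convex programs for the case that the output alphabet equals the input alphabet, and asked about other outputs. We show that their approach has no exact extension to real outputs. For every positive privacy level and radius, we construct an instance with six sensitive values and five data values whose region of achievable conditional distortions has no semidefinite representation of any size. With three sensitive values there is already no second-order cone representation. Without robust privacy, the latter always exists. We also determine the worst-case loss of the best output alphabet of each size that is fixed in advance. With $r-2$ extra outputs between consecutive inputs it is exactly a factor $1/\cos^2(\pi/2r)$.

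## I. Introduction

A user holds a pair $(S,U)$, where $S$ is sensitive and $U$ is a real number. The user releases a value $Y$ that should be close to $U$ in mean square and that must satisfy

$$\mathbb P(Y=y\mid S=s_1)\le e^{\varepsilon}\,\mathbb P(Y=y\mid S=s_2)\tag{1}$$

for all $y,s_1,s_2$. The distribution of $(S,U)$ is known only through an estimate $\hat P$. Robust Local Differential Privacy (RLDP) therefore asks for (1) throughout a confidence set $\mathcal F$ around $\hat P$.

Goseling and Lopuhaä-Zwakenberg [1] turned this into a finite convex program by dualizing the robust constraints. Their programs require $Y$ to lie in the alphabet $\mathcal U$ of $U$, and they list this assumption as a topic for future work. For squared error the natural output alphabet is $\mathbb R$, since the best label for an output is a conditional mean. This raises two questions. Is there still an exact program when $Y$ may be any real number? And how much distortion can be saved?

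In earlier work that optimizes over all output alphabets, the privacy constraints are polyhedral. For ordinary local differential privacy, the staircase patterns of [2] give a linear program, and for unbiased real outputs on a finite input grid they give a second-order cone program [3]. For RLDP with mutual information as utility, [4] first encloses $\mathcal F$ in a polytope, which gives up exactness. Our results show that for squared error some such sacrifice is unavoidable.

The programs of [1] describe the *loss region*: the set of achievable upper bounds on the conditional distortions $\mathbb E[(Y-U)^2\mid s,u]$. We prove the following.

i) For every $\varepsilon>0$ and every positive radius of $\mathcal F$, there is an explicit $\hat P$ on $6\times5$ symbols for which the loss region with real outputs is not the projection of the feasible set of any semidefinite program. On $3\times 5$ symbols, the size used in the experiments of [1], the same holds for second-order cone programs.

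ii) This needs both robust privacy and an infinite output alphabet. If either is dropped, a second-order cone representation exists.

iii) The distributions in i) have empty cells. Among distributions on $6\times 5$ symbols without empty cells, no bound on the size of a semidefinite representation is possible.

iv) For each of the four optimization problems in [1], real outputs reduce the distortion by at most a factor $2$. With $r-2$ suitable outputs added between consecutive inputs, the remaining factor is at most $1/\cos^2(\pi/2r)$. No alphabet of that size, chosen from $\mathcal U$ alone, has a better worst case.

Statements i) and iii) concern representations of the loss region. They are not lower bounds on running time.

Our techniques come from real algebraic geometry. Scheiderer [5] found the first convex semialgebraic sets without a semidefinite representation. Later examples include separable quantum states [6] and copositive matrices [7], and obstructions for second-order cones go back to [8]. To our knowledge, none was known in privacy. We use a limiting form of the criterion of Bodirsky, Kummer and Thom [7]. The examples in [5]–[7] do not apply directly, because here nonconvexity enters only through one scalar, the output value. The new steps are to find an obstructing polynomial with this structure, and to realize it by protocols close to binary randomized response.

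Section II gives the model and Section III the criterion. Section IV contains the results, which we evaluate at the parameters of [1] in Section V. Section VI lists open questions. Proofs are in the appendices.

## II. Model

Let $\mathcal S$ and $\mathcal U\subset\mathbb R$ be finite sets with at least two elements. Let $\hat P$ be a distribution on $\mathcal S\times\mathcal U$ with $\hat P_s>0$ for all $s$. For $B>0$, the uncertainty set of [1] consists of the distributions

$$\mathcal F=\Big\{P:\ \sum_{s,u}\frac{(\hat P_{s,u}-P_{s,u})^2}{P_{s,u}}\le B\Big\},$$

where $0/0=0$. A *protocol* is a channel $Q=(Q_{y|s,u})$ with finitely many real outputs.

**Definition 1** ([4]). A protocol satisfies $(\varepsilon,\mathcal F)$-RLDP if (1) holds for all $y,s_1,s_2$ and all $P\in\mathcal F$.

The *loss vector* of $Q$ has entries $\ell_{s,u}(Q)=\sum_yQ_{y|s,u}(y-u)^2$. For $\mathcal Y\subset\mathbb R$, the *loss region* is

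$$\mathcal L(\mathcal Y)=\{\ell:\ \ell\ge\ell(Q)\text{ for some }(\varepsilon,\mathcal F)\text{-RLDP }Q\text{ with outputs in }\mathcal Y\}.$$

We write $\mathcal L^0(\mathcal Y)$ for the same set with $\mathcal F$ replaced by $\{\hat P\}$. Both sets are convex. The four problems of [1], with nonrobust or robust utility and privacy, are the case $\mathcal Y=\mathcal U$ of the following.

| | over $\mathcal L^0(\mathcal Y)$ | over $\mathcal L(\mathcal Y)$ |
|---|---|---|
| minimize $\langle\hat P,\ell\rangle$ | NUNP | NURP |
| minimize $\max_{P\in\mathcal F}\langle P,\ell\rangle$ | RUNP | RURP |

For any one of these problems, $D(\mathcal Y)$ denotes the infimum.

## III. Semidefinite lifts

A *lift* of a set $\mathcal Z\subset\mathbb R^d$ is a description

$$\mathcal Z=\{z:\ \exists\xi\ \text{ such that }M_1(z,\xi)\succeq0,\dots,M_J(z,\xi)\succeq0\},$$

where the symmetric matrices $M_j$ are affine in $(z,\xi)$, with arbitrary real coefficients. Linear equations may be added freely. The *size* of the lift is the sum of the orders of the $M_j$, and its *block size* is their maximum. Second-order cone representations, including constraints with rational powers and geometric means, can be written with block size $2$; see [8].

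Consider any semidefinite program whose feasible points describe exactly the private protocols, and whose variables determine the loss vector linearly. Adding the inequalities $\ell\ge\ell(Q)$ gives a lift of the loss region. Ruling out lifts therefore rules out all such programs.

A *Puiseux polynomial* is a finite real combination of monomials $x^q$ with $q\in\mathbb Q^n$, viewed as a function on $\mathbb R_{>0}^n$. We write $\tau^wx=(\tau^{w_1}x_1,\dots,\tau^{w_n}x_n)$.

**Theorem 1.** *Let $\mathcal Z$ have a lift with block size $k$, and let $\phi:(0,\eta)^n\to\mathcal Z$ be semialgebraic. Let $w\in\mathbb R^n_{>0}$ have entries that are linearly independent over $\mathbb Q$. Suppose that for small $\tau>0$ there are affine functions $F_\tau\ge0$ on $\mathcal Z$ such that*

$$\lim_{\tau\downarrow0}F_\tau(\phi(\tau^wx))=f(x)\in\mathbb R\quad\text{for all }x\in\mathbb R^n_{>0}.\tag{2}$$

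*Then $f$ is a sum of squares of Puiseux polynomials with at most $k$ terms each.*

The link between lifts and Puiseux polynomials is due to [7], where it is proved for cones of nonnegative polynomials with a given support. We need the version above because our polynomials appear only in a limit. Appendix A gives a direct proof.

## IV. Real-valued outputs

### A. Exact formulations

We first record the cases in which a lift exists. The first is essentially the result of [1], and the second follows the argument of [2], [3].

**Proposition 1.** *The region $\mathcal L(\mathcal Y)$ for finite $\mathcal Y$, and the region $\mathcal L^0(\mathbb R)$, have lifts with block size at most $2$.*

Our main result concerns $\mathcal L(\mathbb R)$. Write $\mathbf e_u$ for the point mass at $u$. Take $\mathcal U=\{0,1,2,3,4\}$, $\mathcal S=\{+,-,1,\dots,g\}$ and

$$\hat P_{U|+}=\mathbf e_4,\qquad \hat P_{U|-}=\mathbf e_1,\qquad \hat P_{U|i}=\tfrac12(\mathbf e_0+\mathbf e_2)\quad(1\le i\le g).\tag{3}$$

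The marginal of $S$ is any distribution with $\hat P_+,\hat P_->0$ and

$$\hat P_1=\dots=\hat P_g=p,\qquad 0<p<\frac{\sqrt{1+B}-1}{e^{\varepsilon/2}-1}.\tag{4}$$

**Theorem 2.** *Let $\varepsilon>0$ and $B>0$, let $\hat P$ satisfy (3) and (4), and let $\mathcal Z$ be any set between $\mathcal L(\mathbb R)$ and its closure.*

*(a) If $g=1$, then $\mathcal Z$ has no lift with block size at most $2$.*

*(b) If $g=4$, then $\mathcal Z$ has no lift.*

The proof has two parts. The first shows that the loss region produces a large class of quadratics as limits.

**Lemma 1.** *Let $\varepsilon,B>0$ and $g\ge1$, and let $\hat P$ satisfy (3) and (4). Let*

$$f(x)=c_0+\sum_{j=0}^g(\alpha_jx_j^2+\beta_jx_j)+\sum_{i=1}^gc_ix_0x_i\tag{5}$$

*be nonnegative on $\mathbb R\times\mathbb R_{\ge0}^g$, with all $\alpha_j>0$ and $c_1,\dots,c_g\neq0$. Let $w\in(2,3)\times(0,1)^g$. Then (2) holds for some semialgebraic $\phi:(0,\eta)^{g+1}\to\mathcal L(\mathbb R)$ and some affine functions $F_\tau\ge0$ on $\mathcal L(\mathbb R)$.*

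In the construction, $x_0$ shifts the two outputs of a randomized response between $+$ and $-$. The variable $x_i$ moves the rows of group $i$ along a curved edge of the robust privacy constraint, starting from a corner. The curvature supplies the term $x_i^2$, and the corner supplies the restriction $x_i\ge0$.

The second part finds obstructions of the form (5). Writing $y=x_0$, put

$$\begin{aligned}f_1&=(x_1+y-1)^2,\\ f_4&=(x_1+y-1)^2+3(x_2-y+2)^2+3(x_3+y-3)^2+(x_4-y+4)^2\\&\qquad-(4y^2-20y+28).\end{aligned}$$

The second polynomial is designed so that its minimum over $x_1,\dots,x_4\ge0$ is a quadratic B-spline in $y$.

**Lemma 2.** *Both $f_1$ and $f_4$ satisfy the conditions on $f$ in Lemma 1. The polynomial $f_1$ is not a sum of squares of Puiseux polynomials with at most two terms. The polynomial $f_4$ is not a sum of squares of Puiseux polynomials.*

After homogenization, $f_4$ has the sparsity pattern of four triangles sharing an edge. Drury [9] showed that a copositive matrix with this pattern need not be the sum of a semidefinite and a nonnegative matrix. Lemma 2 gives the stronger property that the Horn polynomial is known to have [7, Example 3.4].

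To obtain Theorem 2, choose $w$ in Lemma 1 with rationally independent entries. The functions $F_\tau$ remain nonnegative on the closure of $\mathcal L(\mathbb R)$. By Theorem 1, a lift of the stated kind would contradict Lemma 2.

The obstruction persists, as a bound on size, under small perturbations.

**Corollary 1.** *In the setting of Theorem 2(b), let $N$ be any integer.*

*(a) No set sufficiently close to $\mathcal L(\mathbb R)$ in Hausdorff distance has a lift of size at most $N$.*

*(b) For the same alphabets, $\varepsilon$ and $B$, there is an estimate with all entries positive whose region $\mathcal L(\mathbb R)$ has no lift of size at most $N$.*

### B. Finite output alphabets

The programs of [1] apply unchanged to any finite $\mathcal Y$, so we ask how close such an alphabet can come to $\mathbb R$. For an integer $r\ge2$, put $\omega=\pi/2r$. Let $\mathcal Y_r$ consist of the points

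$$\frac{u+u'}2+\frac{u'-u}2\cdot\frac{\cos((2j-1)\omega)}{\cos\omega},\qquad j=1,\dots,r,$$

for all consecutive $u<u'$ in $\mathcal U$. Then $\mathcal Y_2=\mathcal U$ and $|\mathcal Y_r|=(r-1)(|\mathcal U|-1)+1$.

**Theorem 3.** *Fix $\mathcal S$, $\mathcal U$, $r\geq2$ and any of the four problems. For all $\hat P$, $B>0$ and $\varepsilon\geq0$,*

$$D(\mathbb R)\le D(\mathcal Y_r)\le\frac{D(\mathbb R)}{\cos^2(\pi/2r)}.$$

*Conversely, fix any nonempty $\mathcal Y$ with $|\mathcal Y|<|\mathcal Y_{r+1}|$. Then the supremum of $D(\mathcal Y)/D(\mathbb R)$, over $\hat P$ and $B,\varepsilon>0$ with $D(\mathbb R)>0$, is at least $1/\cos^2(\pi/2r)$.*

For $r=2$ and nonrobust utility, the upper bound is the familiar factor $2$ between a posterior sample and a posterior mean. Grids with cosine spacing are also familiar from online prediction [10]. Theorem 3 adds the exact constant for every alphabet size and for both kinds of robustness.

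## V. Numerical examples

The experiments of [1] use $|\mathcal S|=3$, $\mathcal U=\{0,\dots,4\}$, $\varepsilon=0.5$ and significance level $0.05$. With $75$ samples one has $B\approx0.316$, and the upper bound in (4) is about $0.52$. Theorem 2(a) thus applies, for instance, to the dataset with $25$ records $(+,4)$, $26$ records $(-,1)$, and $12$ records each of $(1,0)$ and $(1,2)$. With $|\mathcal S|=6$ and $75$ samples, the bound in (4) is about $0.89$ and imposes no restriction.

For the same $\mathcal U$, Theorem 3 gives these optimal worst-case factors.

| number of outputs | 5 | 9 | 13 | 60 | 61 |
|---|---|---|---|---|---|
| factor | $2$ | $4/3$ | $1.172$ | $1.011$ | $1.0097$ |

In particular, $61$ fixed outputs are necessary and sufficient to guarantee a distortion within $1\%$ of the optimum.

## VI. Discussion

The programs of [1] can be improved by up to a factor $2$, and a modest number of extra outputs recovers nearly all of this. In general, however, no finite semidefinite program describes the loss region for real outputs.

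We do not know whether a lift always exists when $|\mathcal S|\le5$, in particular for a binary secret. Also, Corollary 1 is not quantitative. Theorem 3 achieves relative error $\eta$ with $O(|\mathcal U|\eta^{-1/2})$ outputs, and lifts that do not come from a grid might be much smaller.

## Appendix A. Proof of Theorem 1

We use three standard facts about semialgebraic sets [12], [6, Section 2.3]. They admit quantifier elimination. Their projections have semialgebraic sections. Every semialgebraic function $v$ satisfies a nontrivial equation $\sum_jp_jv^j=0$ with polynomial coefficients $p_j$.

*Factorization.* This step follows [11] and [6, Theorem 7]. Restrict $(z,\xi)$ to the affine hull of the feasible set of the lift. Compress each $M_j$ to its range at a relative interior point. The lift is now strictly feasible, and no block has grown. Add the constant block $M_0=1$ and choose $\xi=\xi(z)$ semialgebraically. By semidefinite duality, every affine $F\ge0$ on $\mathcal Z$ can be written as

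$$F(z)=\sum_{j=0}^J\langle G_j,M_j(z,\xi(z))\rangle\quad(z\in\mathcal Z),\qquad G_j\succeq0.\tag{6}$$

Substitute $z=\phi(x)$, and write each block as $\sum vv^{T}$ over the columns $v$ of its square root. We obtain finitely many vectors $v_l$, each consisting of at most $k$ semialgebraic functions, such that

$$F_\tau\circ\phi=\sum_lv_l^TG_{l,\tau}v_l,\qquad G_{l,\tau}\succeq0.\tag{7}$$

The vectors $v_l$ do not depend on $\tau$.

*Leading terms.* Give $x^q$ the weight $\langle w,q\rangle$. Distinct rational exponents have distinct weights. Hence a nonzero polynomial evaluated at $\tau^wx$ is asymptotic to its term of least weight. Consequently, the truth value of any semialgebraic condition at $\tau^wx$ is eventually constant as $\tau\downarrow0$, and this value is the same for all $x\in\mathbb R^n_{>0}$. By comparison with constants, every semialgebraic function has a limit in $[-\infty,\infty]$ along $\tau^wx$ that is independent of $x$.

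Call a semialgebraic function $v$ *null* if $v(\tau^wx)$ is eventually zero. If $v$ is not null, it eventually has a constant nonzero sign. Among the nonzero terms of $\sum_jp_jv^j=0$, some two must have a ratio with a finite nonzero limit, since otherwise one term would dominate all others. Taking a root gives $c\ne0$ and $q\in\mathbb Q^n$ such that

$$\tau^{-\langle w,q\rangle}v(\tau^wx)\to cx^q\quad\text{for all }x\in\mathbb R^n_{>0}.$$

We call $q$ the exponent of $v$.

Functions with distinct exponents are linearly independent, so at most $k$ exponents occur in the span of the entries of $v_l$. Choose one function for each exponent, normalized to have $c=1$. Cancelling a leading term either increases the weight or leaves a null function. Therefore the chosen functions span this space modulo null functions.

*Passing to the limit.* Change basis in (7) and absorb the powers of $\tau$ into the matrices. For each $x$ and all sufficiently small $\tau$ we get

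$$F_\tau(\phi(\tau^wx))=\sum_lb_{l,\tau}(x)^TG'_{l,\tau}\,b_{l,\tau}(x).$$

Here $G'_{l,\tau}\succeq0$ does not depend on $x$, and $b_{l,\tau}(x)$ converges to a vector $b_l(x)$ of at most $k$ distinct monomials.

For each $l$, choose finitely many points $x$ at which the vectors $b_l(x)$ form a basis. All summands are nonnegative and the left side converges, so $G'_{l,\tau}$ is bounded as $\tau\downarrow0$. Along a subsequence we obtain $f=\sum_lb_l^TG'_lb_l$ with $G'_l\succeq0$. Factoring the $G'_l$ proves the theorem. ∎

## Appendix B. Conditional distributions and proof of Proposition 1

We recall the computation behind [1, Theorem 3] and [4, Lemma 8], allowing empty cells. For a distribution $R$ on $\mathcal U$, put $\chi_s(R)=\sum_u\hat P_{u|s}^2/R_u$. Then $\chi_s(R)\ge1$, with equality at $R=\hat P_{U|s}$. The condition $P\in\mathcal F$ reads $\sum_s\hat P_s^2\chi_s(P_{U|s})/P_s\le1+B$. Minimizing over the marginal of $S$ by Cauchy–Schwarz, we find that $(R_s)_s$ are the conditionals of some $P\in\mathcal F$ if and only if

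$$\sum_s\hat P_s\sqrt{\chi_s(R_s)}\le\sqrt{1+B}.\tag{8}$$

Hence the possible values of $P_{U|s}$ form the set

$$\mathcal F_s=\{R:\chi_s(R)\le1+B_s\},\qquad 1+B_s=\Big(1+\frac{\sqrt{1+B}-1}{\hat P_s}\Big)^2.\tag{9}$$

Each $R\in\mathcal F_s$ occurs together with the estimated conditionals of all other groups. Furthermore, there is a $\theta>0$ such that

$$(1-\theta)\hat P_{U|s}+\theta\mathbf e_u\in\mathcal F_s\quad\text{for all }s,u.\tag{10}$$

*Proof of Proposition 1.* The inequality $\sqrt{\chi_s(R)}\le c$ holds if and only if there are $\xi_u\ge0$ with $\sum_u\xi_u\le c$ and $c\,\xi_uR_u\ge\hat P_{u|s}^2$. These are geometric mean constraints, so the set (8) has a lift with block size $2$. Each robust privacy constraint says that a linear function of $(R_s)_s$, with coefficients linear in $Q$, is nonnegative on this set. The duality used for (6) turns this into linear equations and semidefinite constraints of order at most $2$. For finite $\mathcal Y$ there are finitely many such constraints.

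Under nonrobust privacy, the admissible columns $(Q_{y|s,u})_{s,u}$ form a polyhedral cone with finitely many generators $v^j\ge0$. Write column $y$ as $\sum_jc_{y,j}v^j$ with $c_{y,j}\geq0$, and put $m_{j,l}=\sum_yc_{y,j}y^l$. Then every $\ell\ge\ell(Q)$ satisfies

$$\begin{pmatrix}m_{j,0}&m_{j,1}\\m_{j,1}&m_{j,2}\end{pmatrix}\succeq0,\qquad\sum_jm_{j,0}v^j=\mathbf 1,\qquad\ell_{s,u}\ge\sum_jv^j_{s,u}(m_{j,2}-2um_{j,1}+u^2m_{j,0}).$$

Conversely, given a solution, assign the output $m_{j,1}/m_{j,0}$ to the column $m_{j,0}v^j$ whenever $m_{j,0}>0$. This is a private protocol with loss vector at most $\ell$. ∎

## Appendix C. Proof of Lemma 1

Constants in $O(\cdot)$ depend only on $\varepsilon$, $B$, $\hat P$ and $f$. In particular, they are uniform over protocols.

### A. A curved edge

By (4) and (9), the groups $i=1,\dots,g$ have a common radius $b=B_i>e^\varepsilon-1$. Put $\gamma=\sqrt{b/(1+b)}$. Let $A,A'$ be the two distributions on $\{0,2\}$ with masses $(1\pm\gamma)/2$, in either order. The condition $1/(4R_0)+1/(4R_2)\le1+b$ says that $\mathcal F_i$ consists of the distributions

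$$R=\mu\Big(\frac{1+\zeta}2A+\frac{1-\zeta}2A'\Big)+(1-\mu)R'',\qquad|\zeta|\le1,\quad0\le\frac1\mu-1\le b(1-\zeta^2),\tag{11}$$

where $R''$ is any distribution on $\{1,3,4\}$. Define

$$\mathcal C=\{W\in\mathbb R^{\mathcal U}:\ |\langle R,W\rangle|\le1\text{ for all }R\in\mathcal F_i\}.$$

For a vector $W$, write $t=1+\langle A,W\rangle$, $t'=1+\langle A',W\rangle$ and $\rho=b(W_4-1)$. The pair $(t,t')$ determines $(W_0,W_2)$.

**Lemma 3.** *(a) If $W\in\mathcal C$, then $t,t'\in[0,2]$ and $64-16t-32\rho\ge t^2$.*

*(b) For $t\in[0,2]$, let $W(t)$ be the vector with this value of $t$, with $t'=0$, with $W_1=W_3=W_4$, and with $\rho=1-t/4+\sqrt{1-t/2}$. Then $W(t)\in\mathcal C$ and $64-16t-32\rho=t^2+O(t^3)$.*

*Proof.* (a) The bounds on $t,t'$ hold because $A,A'\in\mathcal F_i$. In (11), take $R''=\mathbf e_4$ and the smallest allowed $\mu$. Then $\langle R,W\rangle\le1$ becomes

$$\rho(1-\zeta^2)\le2-\frac{t+t'}2-\zeta\,\frac{t-t'}2.\tag{12}$$

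The choice $\zeta=0$ gives $\rho\le2$. The choice $\zeta=(t-t')/8$, together with $\rho\zeta^2\le2\zeta^2$, then gives $\rho\le2-(t+t')/2-(t-t')^2/32$. Hence $64-16t-32\rho\ge16t'+(t-t')^2\ge t^2$.

(b) Here $\rho>0$ and $16\rho(2-t/2-\rho)=t^2$. So the right side of (12) minus the left side is a perfect square in $\zeta$. Since $\rho>0$, the smallest $\mu$ is the worst case, and $\langle R,W\rangle\le1$ on $\mathcal F_i$. The bound $\langle R,W\rangle\ge-1$ holds separately for $A$, $A'$ and $R''$. The last claim is a Taylor expansion. ∎

For each group $i$ we will choose an order $(A_i,A_i')$ of the two distributions, according to the sign of $c_i$.

### B. Coordinates for protocols

Put $\kappa=\tanh(\varepsilon/2)$, so that $e^\varepsilon=(1+\kappa)/(1-\kappa)$. An affine change of the real line multiplies all losses by one constant. We may therefore place the symbol $u$ at $a_u=(2u-5)/(3\kappa)$. Then

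$$a_4=-a_1=1/\kappa,\qquad a_0<a_2<0,\qquad a_0+a_2=2a_1.$$

Let $Q$ be any RLDP protocol, and put $m_y=(Q_{y|+,4}+Q_{y|-,1})/2$. Using (10) and comparing group $s$ with a different group in $\{+,-\}$ gives $Q_{y|s,u}\le2e^\varepsilon m_y/\theta$. So we can write

$$Q_{y|s,u}=m_y\,(1+\kappa V_{s,u}(y)),\qquad V_{s,u}=O(1).$$

From now on, expectations are over $Y\sim m$. Thus $\mathbb EV_{s,u}=0$ and $\ell_{s,u}=\mathbb E[(1+\kappa V_{s,u})(Y-a_u)^2]$.

Let $h=V_{+,4}=-V_{-,1}$. Privacy between $+$ and $-$ gives $|h|\le1$. Let $\sigma\in\{\pm1\}$ be the sign of $h$, with $\sigma=1$ if $h=0$, and put

$$\delta=1-|h|,\qquad Z=Y-h.$$

Compare group $i$, under any $R\in\mathcal F_i$, with both $+$ and $-$. This gives

$$e^{-\varepsilon}(1+\kappa|h|)\le1+\kappa\langle R,V_i\rangle\le e^\varepsilon(1-\kappa|h|),$$

and so $|\langle R,V_i\rangle|\le1+e^\varepsilon\delta$. Hence

$$W_i:=\frac{\sigma V_i}{1+e^\varepsilon\delta}\in\mathcal C,\qquad \sigma V_i=W_i+O(\delta).$$

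Let $t_i,t_i',\rho_i$ be the quantities of Lemma 3 for $W_i$. They are functions of $Y$.

Comparing group $-$ with group $+$ in the same way gives $\sigma\langle R,V_-\rangle\ge-1-e^\varepsilon\delta$ for $R\in\mathcal F_-$. With $R$ as in (10), this yields

$$\sigma(V_{-,u}+h)\ge-O(\delta)\quad\text{for all }u.\tag{13}$$

### C. Test protocols

For small $z,t_1,\dots,t_g>0$, use the two outputs $Y=\sigma+z$, $\sigma=\pm1$, each with $m_y=1/2$. Set

$$V_{+,u}=\sigma,\qquad V_{-,u}=-\sigma,\qquad V_i=\sigma W(t_i).$$

The entries of $W(0)$ are $-1$ and $1+2/b$, and $1+2/b<1/\kappa$ because $b>e^\varepsilon-1$. So these formulas define a channel for small $t_i$. By Lemma 3(b), every $\mathbb P(Y=y\mid S=s)$ lies in $[(1-\kappa)/2,(1+\kappa)/2]$ for every $P\in\mathcal F$. The channel is therefore RLDP.

Let $\phi(z,t_1,\dots,t_g)$ be its loss vector. This map is semialgebraic. For these protocols $\delta=0$, $Z=z$ and $W_i=W(t_i)$.

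### D. Reading moments from the loss vector

We construct affine functions of $\ell$ that control the monomials in (5). All estimates concern $\ell=\ell(Q)$ for an arbitrary RLDP protocol $Q$. Call $(+,4),(-,0),(-,1),(-,2)$ the *reference coordinates*.

Direct expansion gives

$$\Delta_0:=\tfrac12(\ell_{+,4}+\ell_{-,1})+1-\kappa^{-2}=\mathbb E[Z^2+1-h^2]\ge\mathbb E[Z^2+\delta].\tag{14}$$

Also, $\ell_{-,1}-\ell_{+,4}=4\,\mathbb EY/\kappa-2\kappa\,\mathbb E[hY^2]$. Since $\mathbb Eh=0$ and $hY^2=h+2Z+O(Z^2+\delta)$, we get

$$\Lambda_0:=\frac{\ell_{-,1}-\ell_{+,4}}{4/\kappa-4\kappa}=\mathbb EZ+O(\Delta_0).\tag{15}$$

Put $\tilde\ell_u=\mathbb E[(1-\kappa h)(Y-a_u)^2]$ and $T_{s,u}=\sigma(V_{s,u}+h)$. Using $\mathbb E[V_{s,u}+h]=0$ and $Y=\sigma+Z-\sigma\delta$, we find

$$\begin{aligned}\ell_{s,u}-\tilde\ell_u&=\kappa\,\mathbb E\big[T_{s,u}\,\sigma(Y^2-1-2a_uY)\big]\\&=2\kappa\,\mathbb E\big[T_{s,u}\big(Z-a_u(1+\sigma Z)\big)\big]+O(\Delta_0).\end{aligned}\tag{16}$$

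Since $1+\xi Z\ge-\xi^2Z^2/4$, we also have

$$\mathbb E[X(1+\xi Z)]\ge-O(\Delta_0)\quad\text{whenever }0\le X=O(1)\text{ and }\xi=O(1).\tag{17}$$

*The error term.* For $u\in\{0,2\}$, let $N_u=\ell_{-,u}-\tilde\ell_u$. As $a_u<0$, equations (13), (16) and (17) give $N_u\ge-O(\Delta_0)$. Because $a_0+a_2=2a_1$ and $\tilde\ell_1=\ell_{-,1}$, the sum

$$N_0+N_2=\ell_{-,0}+\ell_{-,2}-2\ell_{-,1}-2(a_2-a_1)^2$$

is affine in $\ell$. Define $\Gamma=N_0+N_2+C\Delta_0$ for a large constant $C$. Then $\Gamma$ has positive coefficients at the four reference coordinates and zero coefficients elsewhere, and

$$\Gamma\ge\Delta_0,\qquad N_0,N_2=O(\Gamma).\tag{18}$$

For test protocols $N_0=N_2=0$, so $\Gamma=Cz^2$.

*The terms of group $i$.* For a distribution $R$ on $\{0,2\}$, define

$$\Phi_i(R)=\sum_{u\in\{0,2\}}\frac{R_u}{2\kappa|a_u|}(\ell_{i,u}-\ell_{-,u}).$$

Write $X_u=1+W_{i,u}$, so that $T_{i,u}=X_u+O(\delta)$. By (16) and (18),

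$$\Phi_i(R)=\mathbb E\Big[(1+\sigma Z)\langle R,X\rangle+Z\sum_{u\in\{0,2\}}\frac{R_uX_u}{|a_u|}\Big]+O(\Gamma).\tag{19}$$

In particular,

$$\Lambda_i:=\Phi_i(A_i)=\mathbb Et_i+O(\mathbb E|Z|+\Gamma).\tag{20}$$

The pair $(X_0,X_2)$ is linear in $(t_i,t_i')$, so $\sum_uA'_{i,u}X_u/|a_u|=\nu_it_i+\nu_i't_i'$ for constants $\nu_i,\nu_i'$. To find the sign of $\nu_i$, take $t_i=1$ and $t_i'=0$. Then $A'_{i,0}X_0=-A'_{i,2}X_2$ and $(A_{i,2}-A'_{i,2})(X_2-X_0)=1$. Hence

$$\nu_i=A'_{i,2}X_2\big(|a_2|^{-1}-|a_0|^{-1}\big)$$

is nonzero and has the sign of $A_{i,2}-A'_{i,2}$. We choose the order $(A_i,A_i')$ so that $\nu_i$ has the sign of $c_i$. Now (19) gives

$$\Phi_i(A_i')=\nu_i\,\mathbb E[Zt_i]+\mathbb E\big[t_i'(1+(\sigma+\nu_i')Z)\big]+O(\Gamma).$$

By (17),

$$\Pi_i:=\frac{c_i}{\nu_i}\Phi_i(A_i')\ge c_i\,\mathbb E[Zt_i]-O(\Gamma).\tag{21}$$

Finally, subtracting (16) for $(+,4)$ from (16) for $(i,4)$ gives $\ell_{i,4}-\ell_{+,4}=-2\,\mathbb E[W_{i,4}-1]+O(\mathbb E|Z|+\Gamma)$. By Lemma 3(a),

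$$\begin{aligned}\Delta_i&:=64-16\Lambda_i+16b(\ell_{i,4}-\ell_{+,4})\\&=\mathbb E[64-16t_i-32\rho_i]+O(\mathbb E|Z|+\Gamma)\\&\ge\mathbb Et_i^2-O(\mathbb E|Z|+\Gamma).\end{aligned}\tag{22}$$

For test protocols $t_i'=0$, and the same identities with Lemma 3(b) give

$$\begin{gathered}\Delta_0=z^2,\qquad\Lambda_0=z+O(z^2),\qquad\Pi_i=c_izt_i+O(z^2),\\ \Lambda_i=t_i+O(z),\qquad\Delta_i=t_i^2+O(z+t_i^3).\end{gathered}\tag{23}$$

### E. The functions $F_\tau$

Put $\eta_j=\tau^{w_j}$ and

$$\tilde F_\tau=c_0+\sum_{j=0}^g\Big(\frac{\alpha_j\Delta_j}{\eta_j^2}+\frac{\beta_j\Lambda_j}{\eta_j}\Big)+\sum_{i=1}^g\frac{\Pi_i}{\eta_0\eta_i}+\tau^{-4}\Gamma.$$

By the choice of $w$, we have $\eta_i^{-2}=o(\tau^{-2})$ and $(\eta_0\eta_i)^{-1}=o(\tau^{-4})$ for $i\ge1$. So (14), (15), (18) and (20)–(22) show that, uniformly over RLDP protocols,

$$\tilde F_\tau\ge\mathbb E f\Big(\frac Z{\eta_0},\frac{t_1}{\eta_1},\dots,\frac{t_g}{\eta_g}\Big)+(1-o(1))\,\tau^{-4}\Gamma-o(\tau^{-2})\,\mathbb E|Z|.$$

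The first term is nonnegative because $t_i\ge0$. Moreover, $\tau^{-2}\mathbb E|Z|\le\tau^{-2}\sqrt\Gamma\le1+\tau^{-4}\Gamma$. Hence there are constants $d_\tau\to0$ such that $F_\tau=\tilde F_\tau+d_\tau$ is nonnegative at the loss vector of every RLDP protocol.

To extend this to $\mathcal L(\mathbb R)$, we check that all coefficients of $\ell$ in $F_\tau$ are nonnegative for small $\tau$.

- At a reference coordinate, $\Delta_0$ contributes a nonnegative amount, and $\tau^{-4}\Gamma$ dominates the remaining terms.
- At $(i,0)$ and $(i,2)$, the term with $\Pi_i$ contributes a positive multiple of $(\eta_0\eta_i)^{-1}$. The other contributions are $O(\eta_i^{-2})$, which is of smaller order.
- At $(i,4)$, only $\Delta_i$ contributes, with a positive sign. All other coefficients vanish.

Finally, take the test protocol with $z=\eta_0x_0$ and $t_i=\eta_ix_i$, for fixed $x$. By (23), the difference $F_\tau(\phi(\tau^wx))-f(x)$ is of order at most

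$$|d_\tau|+\tau^{-4}\eta_0^2+\sum_{i=1}^g\big(\eta_0\eta_i^{-2}+\eta_i\big).$$

This tends to zero because $w_0>2>2w_i>0$. ∎

## Appendix D. Proof of Lemma 2

Both polynomials have the form (5), with $\alpha_j>0$ and $c_i\ne0$, and $f_1\ge0$. Note that

$$4y^2-20y+28=(y-1)^2+3(y-3)^2=3(y-2)^2+(y-4)^2.\tag{24}$$

Therefore the minimum of $f_4$ over $x_1,\dots,x_4\ge0$ is

$$(y-1)_+^2-3(y-2)_+^2+3(y-3)_+^2-(y-4)_+^2.$$

This vanishes outside $[1,4]$. On $[1,2]$, $[2,3]$ and $[3,4]$ it equals $(y-1)^2$, $\frac32-2(y-\frac52)^2$ and $(4-y)^2$, respectively. So it is nonnegative.

In a representation of $f_1$ as a sum of squares, every summand vanishes on the segment $x_1=1-y$, $0<y<1$. No nonzero Puiseux polynomial with at most two terms does so, because $y^q(1-y)^{q'}$ is constant only if $q=q'=0$. This settles $f_1$.

Now suppose $f_4=\|G\|^2$, where $G$ is a Puiseux polynomial with vector coefficients. If $q$ is a vertex of the convex hull of the exponents of $G$, then $2q$ is an exponent of $\|G\|^2$. So all exponents of $G$ lie in the simplex $\{q\ge0:\sum_jq_j\le1\}$, and we may set variables to zero. Let $G_i$ be the coefficient of $x_i$ in $G$. Consider the curves

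$$I=\{(y,1-y,3-y):0<y<1\},\qquad I'=\{(y,y-2,y-4):y>4\}.$$

**Claim.** *A Puiseux polynomial in three variables that has its exponents in the simplex and vanishes on $I$ or on $I'$ is affine.*

On either curve the three coordinates are affine functions of $y$ with distinct zeros. Analytic continuation in $y$ around the $j$th zero multiplies the monomial with exponent $q$ by $\exp(2\pi\sqrt{-1}\,q_j)$. By linear independence of characters, the terms in each class of exponents modulo $\mathbb Z^3$ sum to zero separately. A nonintegral point of the simplex has all its coordinates in $[0,1)$, so it is alone in its class. Its coefficient must vanish, which proves the claim.

By (24),

$$\begin{aligned}f_4|_{x_2=x_4=0}&=(x_1+y-1)^2+3(x_3+y-3)^2,\\ f_4|_{x_1=x_3=0}&=3(x_2-y+2)^2+(x_4-y+4)^2.\end{aligned}$$

These vanish on $I$ and $I'$, respectively. By the claim,

$$\begin{aligned}G|_{x_2=x_4=0}&=G_1(x_1+y-1)+G_3(x_3+y-3),\\ G|_{x_1=x_3=0}&=G_2(x_2-y+2)+G_4(x_4-y+4).\end{aligned}$$

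The first identity gives $\|G_1\|=1$ and $\langle G_1,G_3\rangle=0$. Evaluating both at $y=2$ and $x_1=\dots=x_4=0$ gives $G_1-G_3=2G_4$. Hence

$$\langle G_1,G_4\rangle=\tfrac12.\tag{25}$$

Next set $x_2=0$ and write $G=\sum_{q}x_4^qH_q(y,x_1,x_3)$, with $q\in[0,1]$. Here $H_q$ has degree at most $1-q$, and $H_1=G_4$. For $(y,x_1,x_3)\in I$ we have $\|G\|^2=x_4^2+2(4-y)x_4$, which is $O(x_4)$ as $x_4\downarrow0$. So $H_q$ vanishes on $I$ for $q<1/2$.

For $0<q<1/2$, the claim shows that $H_q$ is affine. Its degree is less than $1$, so it is constant, and thus zero. Comparing the coefficients of $x_4$ in $\|G\|^2=f_4$ now gives

$$2\langle H_0,G_4\rangle+\|H_{1/2}\|^2=2(4-y)$$

for all $y,x_1,x_3>0$. By (25), the left side tends to $+\infty$ as $x_1\to\infty$ with $y$ and $x_3$ fixed. This is a contradiction. ∎

## Appendix E. Proof of Corollary 1

(a) Write $\mathcal L=\mathcal L(\mathbb R)$. Suppose that for each $n\geq1$ some set $\mathcal Z_n$ at distance less than $1/n$ from $\mathcal L$ has a lift of size at most $N$. Let $F$ range over the affine functions that are nonnegative on $\mathcal L$ and whose coefficient vector, including the constant, has norm $1$. For $z\in\mathcal L$, choose $z_n\in\mathcal Z_n$ within $1/n$ of $z$. As $F+1/n\ge0$ on $\mathcal Z_n$, equation (6) gives positive semidefinite matrices of order at most $N+1$ with

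$$\langle G_n(F),M_n(z)\rangle=F(z_n)+1/n\le3+\|z\|.$$

We rescale these factors, in the spirit of [13]. Fix $n$ and compress all matrices to the span of the ranges of the $M_n(z)$. A finite sum of the $M_n(z)$ is then positive definite, so the $G_n(F)$ form a bounded set. Compress again, to the span of the ranges of the $G_n(F)$. The closed convex hull of the $G_n(F)$ now contains a positive definite matrix of maximal determinant. Make this matrix the identity by a congruence, applying the dual congruence to the $M_n(z)$. None of these steps changes the inner products.

First-order optimality of the determinant gives $\operatorname{tr}G_n(F)\le N+1$. Since the identity lies in the closed convex hull, $\operatorname{tr}M_n(z)\le3+\|z\|$. Pad the matrices with zeros and take limits in $n$ along a nonprincipal ultrafilter. We obtain $F(z)=\langle G(F),M(z)\rangle$ with $G(F),M(z)\succeq0$. The set

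$$\{z:\ \exists M\succeq0\text{ with }F(z)=\langle G(F),M\rangle\text{ for all }F\}$$

has a lift, because the equations define an affine subspace. It contains $\mathcal L$, and by convexity of $\mathcal L$ it lies in the closure of $\mathcal L$. This contradicts Theorem 2(b).

(b) Keep the marginal of $S$, and mix each $\hat P_{U|s}$ with a small amount of the uniform distribution. As this amount tends to zero, the sets (8) converge to the original one in Hausdorff distance. Indeed, $\chi_s$ is jointly convex in $(\hat P_{U|s},R)$, so mixing each $R_s$ in the same way preserves (8). It is also jointly lower semicontinuous, so limits of solutions are solutions.

Suppose two such sets are at distance $\eta$, and let $Q$ be private for one of them. We may clip its outputs to $[0,4]$, since this increases no loss. Let $\bar Q_y$ be the average of $Q_{y|s,u}$ over $(s,u)$. Moving the conditionals by $\eta$ changes each $\mathbb P(Y=y\mid S=s)$ by $O(\eta\bar Q_y)$. Mixing $Q$ with the constant channel $\bar Q$ at weight $C\eta$ creates a slack of $C\eta(e^\varepsilon-1)\bar Q_y$ in (1). For a large constant $C$ and small $\eta$, the mixture is therefore private for the other set, and its losses differ from those of $Q$ by $O(\eta)$.

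So the loss regions converge in Hausdorff distance, and (a) applies. ∎

## Appendix F. Proof of Theorem 3

Normalize a gap between consecutive points of $\mathcal U$ to $[-1,1]$. For $0<\omega<\pi/2$, say that $y\in[-1,1]$ *covers* $\vartheta\in[0,\pi]$ if

$$(y-\cos\vartheta)^2\le\tan^2\omega\,\sin^2\vartheta.$$

Write $y=\cos\psi/\cos\omega$ with $\psi\in[\omega,\pi-\omega]$. The identity

$$(\cos\psi-\cos\omega\cos\vartheta)^2-\sin^2\omega\sin^2\vartheta=\big(\cos\vartheta-\cos(\psi-\omega)\big)\big(\cos\vartheta-\cos(\psi+\omega)\big)$$

shows that $y$ covers exactly the interval $[\psi-\omega,\psi+\omega]$. For $\omega=\pi/2r$, the $r$ points of $\mathcal Y_r$ in the gap therefore cover $[0,\pi]$.

*Upper bound.* Fix a distribution $P$, a private protocol $Q$ with real outputs, and an output of positive probability under $P$. The conditional mean of $U$ given this output lies in some closed gap. After normalization, write it as $\cos\vartheta$. Since $U^2\ge1$, the conditional variance $v$ is at least $\sin^2\vartheta$. Relabel the output by a point of $\mathcal Y_r$ that covers $\vartheta$. The conditional distortion, which was at least $v$, becomes at most

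$$v+\tan^2\omega\,\sin^2\vartheta\le v/\cos^2\omega.$$

Relabel outputs of probability zero arbitrarily. Relabelling and merging outputs preserves (1) under every distribution. We obtain a private protocol $Q'$ on $\mathcal Y_r$ with

$$\langle P,\ell(Q')\rangle\le\langle P,\ell(Q)\rangle/\cos^2\omega.$$

Taking $P=\hat P$ settles nonrobust utility. For robust utility, both $\mathcal F$ and the set of private protocols on $\mathcal Y_r$ are compact and convex. The minimax theorem gives

$$D(\mathcal Y_r)=\max_{P\in\mathcal F}\min_{Q'}\langle P,\ell(Q')\rangle\le\max_{P\in\mathcal F}\langle P,\ell(Q)\rangle/\cos^2\omega.$$

Now take the infimum over $Q$.

*Lower bound.* Choose a gap and $\vartheta\in(0,\pi)$. Under $\hat P$, let $U$ be a function of $S$ that takes the two endpoints of the gap as values and has mean $\cos\vartheta$. Every private protocol satisfies $\mathbb P(Y=y\mid S=s)\ge e^{-\varepsilon}\mathbb P(Y=y)$ under $\hat P$. Its distortion under $\hat P$ is thus at least $e^{-\varepsilon}$ times that of the best constant output. Constant outputs are private, and their worst-case distortion tends to their distortion under $\hat P$ as $B\downarrow0$. Hence, for each of the four problems,

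$$\frac{D(\mathcal Y)}{D(\mathbb R)}\to1+\frac{\operatorname{dist}(\cos\vartheta,\mathcal Y)^2}{\sin^2\vartheta}\qquad\text{as }\varepsilon,B\downarrow0.$$

Suppose the ratio never exceeds $1/\cos^2\omega'$ for some $\omega'\in(0,\pi/2)$. Letting $\vartheta$ tend to $0$ and to $\pi$ in each gap shows that $\mathcal U\subset\mathcal Y$. As $|\mathcal Y|\le r(|\mathcal U|-1)$, some closed gap contains at most $r$ points of $\mathcal Y$. A nearest point of $\mathcal Y$ to any $\cos\vartheta$ in this gap is one of them, so they cover $(0,\pi)$ with parameter $\omega'$. Each covers an interval of length $2\omega'$. Therefore $\omega'\ge\pi/2r$. ∎
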